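\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\one}{\mathbf{1}}

\title{Approximate Identifiability for Domain Adaptation:\\ Sharp Rates in the Number of Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A widely used model of multi-source domain adaptation generates the data from $n_c$ invariant latent variables and $d$ changing ones, on which each domain acts by component-wise monotone maps. Its promise is that any model of this form that fits the data predicts well in the target domain, from a number of domains that depends on $d$ alone. The existing argument rests on an assumption that no model satisfies, and the target distribution is in general not identifiable. We prove that the promise holds approximately, and we determine the rate. Suppose that $M$ source domains are drawn at random, and that their mechanisms contain an arbitrarily small random perturbation. Then \emph{every} model that fits the data, however complex its encoder and classifier, has target error $\tilde O(M^{-2\beta/d})$ on bounded regions. Here $\beta>0$ is the smoothness of the true label probabilities in the changing variables. The bound does not depend on $n_c$, on the mixing function, or on the number of classes. No method improves on it by more than logarithms uniformly in $n_c$. The perturbation cannot be dropped: with any finite number of Gaussian domains, a perfect fit can do no better than chance in the target.
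\end{abstract}

\section{Introduction}

In multi-source unsupervised domain adaptation (UDA), a learner observes the joint distributions $p_{x,y|u}$ of features and labels in source domains $u=1,\dots,M$. In the target domain $\cT$ it observes only the marginal $p_{x|\cT}$, and it must predict $y$ there. Since this marginal is compatible with every labeling rule, the domains have to be tied together by a model.

Kong et al.~\cite{kong} proposed a model based on the principle of minimal change. The features are a nonlinear mixture of invariant \emph{content} and a few changing components, the \emph{style}. In each domain the style is a component-wise monotone transform of an invariant \emph{high-level} variable, and the label depends on the content and on this high-level variable. They argue that the marginals identify first the style and then the content. It would follow that any model fitting the data gives the correct target distribution, from a number of domains governed by the dimension $d$ of the change. This is an attractive conclusion, because $d$ may be small when the content is very rich.

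The step that identifies the content fails. Its variability assumption holds for no model, and the content can be rotated by a style-dependent angle without changing any marginal (Section~\ref{sec:model}). Only the source labels can exclude such entangled solutions, and a flexible classifier may absorb the entanglement in the sources and still be wrong in the target. So the basic question remains. Does fitting this model lead to adaptation, and if so, is the number of domains required really independent of the content?

In this paper, we answer both parts. (1) For randomly drawn source domains, we bound the target error of every fit. The bound holds simultaneously for all content dimensions, mixing functions and label mechanisms, with no genericity condition on them. It gives consistency for every measurable label mechanism, and the rate $\tilde O(M^{-2\beta/d})$ for $\beta$-smooth ones. (2) We prove a matching lower bound. The number of domains needed for target error $\zeta$, uniformly in the content, is therefore $\zeta^{-d/(2\beta)}$ up to logarithms. (3) We show that the conclusion is false for every finite family of Gaussian domains, although an arbitrarily small smooth perturbation of their law restores it. What separates the two cases is whether the monotone mechanisms form an expander.

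\section{Related Work}

Matching feature distributions does not by itself guarantee adaptation~\cite{zhao}, which has motivated identifiable latent models. Nonlinear ICA is unidentifiable because of measure-preserving maps~\cite{hp}, but domain indices identify the components that change~\cite{hst,ivae}. Kong et al.~\cite{kong} added an invariant block, and their variability assumption was taken up in~\cite{xie,sf}. Li et al.~\cite{li} study subspace identification for UDA. Ng et al.~\cite{ng} identify the target distribution when the changes are finite-dimensional, using at least $2n+1$ domains for $n$ latent variables in total. Timilsina et al.~\cite{tim} identify content through a geometric restriction on the mixing function. These works seek exact identification. We restrict the mixing function only by invertibility and differentiability, and we bound the ambiguity that remains.

Random sampling of domains is standard in domain generalization~\cite{bls}. Jiang et al.~\cite{jiang} obtain a rate in the number of domains for a particular estimator, when the prediction rule varies smoothly over a finite-dimensional family of style distributions. Our family of domains is infinite-dimensional, and our bound covers all fits without regularization.

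Expanders made of monotone maps were studied by Dvir and Wigderson~\cite{dw} and constructed from $\mathrm{SL}_2(\R)$ by Bourgain and Yehudayoff~\cite{by}. As a tool, we prove the quantitative expansion estimate that we need for products of random maps. Its proof borrows the decomposition into scales from~\cite{by} and the trace method for random signings from~\cite{bl,mop}. Our use of expansion is in the spirit of affine rigidity~\cite{gglt} and of matrix completion on expanders~\cite{hss}. The negative results use the bump functions of nonparametric lower bounds~\cite{stone} and a Gaussian construction of almost invariant sets, as in~\cite{cw}.

\section{Monotone Changes and Their Fits}\label{sec:model}

We use the generating process of~\cite{kong}, writing $c,s,t$ for their $\mathbf z_c,\mathbf z_s,\tilde{\mathbf z}_s$ and $d$ for their $n_s$:
\begin{equation}\label{eq:model}
(c,t)\sim p_c\otimes\mu,\qquad s=f_u(t),\qquad x=g(c,s),\qquad y\sim\eta(c,t).
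\end{equation}
Here $p_c$ and $\mu$ are positive $C^2$ product densities on $\R^{n_c}$ and $\R^d$. Each \emph{mechanism} $f_u$ acts component-wise by increasing $C^3$ diffeomorphisms of $\R$. (If decreasing maps were allowed, a reflection of $t$ in the target would be undetectable.) The mixing function $g$ is a $C^2$ diffeomorphism onto the data manifold. The \emph{label kernel} $\eta$ is any Borel map into the probability vectors on $K$ classes.

\paragraph{Fits and their errors.}
A \emph{fit} is any model of the form~\eqref{eq:model}, on the same data manifold, that has the true law of $x$ in all $M+1$ domains. Its parts carry hats, and it need not know $d$. Its error in domain $u$ is
\[
\Err_u=\E_u\|\eta(c,t)-\hat\eta(\hat c,\hat t)\|^2 ,
\]
where both sets of latent variables are computed from the same $x$. This is the excess Brier risk. It is at most twice the excess cross-entropy, and the excess classification error is at most $\sqrt{2\Err_u}$. The \emph{source error} is $\delta=M^{-1}\sum_{u=1}^M\Err_u$. For a cube $I\subset\R^d$, we write $\Err_\cT(I)$ for the target error with the factor $\one\{t\in I\}$ inside the expectation. Thus $\Err_\cT\le\Err_\cT(I)+2\mu(I^c)$.

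\paragraph{What the marginals leave open.}
Assumption A4 of~\cite{kong} requires that every set of positive probability, other than a product $B\times\R^d$, have different probabilities in some two domains. Let $B$ have $p_c$-probability $1/2$ and let $S\subset\R^d$ be a half-space. Then $(B\times S)\cup(B^c\times S^c)$ has probability $1/2$ in every domain, so A4 never holds. The intended conclusion fails too. If $p_c$ is standard Gaussian and $n_c\ge2$, rotating two coordinates of $c$ by any smooth angle $\theta(s)$ gives a fit whose content is entangled with the style.

\paragraph{Randomly drawn domains.}
We assume that the source mechanisms are i.i.d.\ copies of
\[
f(t)=b+m(t)+w(t),
\]
where $b,m,w$ are independent and satisfy the following conditions for some $\Lambda\ge2$.
\begin{itemize}
\item B1 (\underline{Diverse locations}): $b$ has a continuous positive density $p_b$ on $\R^d$.
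\item B2 (\underline{Bounded distortion}): $m$ has an arbitrary law on component-wise $C^3$ maps with $m_i(0)=0$, $2/\Lambda\le m_i'\le\Lambda/2$ and $|m_i''|\le\Lambda/2$.
\item B3 (\underline{Small perturbation}): the components of $w$ are independent copies of
\[
x\mapsto\varepsilon\sum_{j\ge0}2^{-\alpha j}\sum_{k\in\mathbb Z}\xi_{j,k}\,\chi(2^jx-k),
\]
with $\xi_{j,k}$ independent and uniform on $[-1,1]$. The bump $\chi$ is smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. The exponent $\alpha>3$ is arbitrary. The amplitude $\varepsilon>0$ is any number small enough that $|w_i|,|w_i'|,|w_i''|\le1/\Lambda$ for all values of the coefficients.
\end{itemize}
By the choice of $\alpha$ and $\varepsilon$, the perturbation can be made as small as desired in any fixed $C^q$ norm. Gaussian location-scale domains correspond to Gaussian $\mu$, linear $m$ and $\varepsilon=0$. The target mechanism need not come from the source population.

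\section{Approximate Identifiability of the Target Distribution}

We first recover the changing components, then bound the target error of all fits, and finally show that the rate and the perturbation are both necessary.

Throughout, $I$ is a cube centered at the origin with integer corners. The target is \emph{$L$-regular} if $|f_\cT(0)|_\infty\le L$ and the derivatives of its components lie in $[1/L,L]$ on $I$. Every target is $L$-regular for some $L$. Constants $C$ may depend on $d$, $\mu$, the parameters in B1--B3, and the fixed quantities $I,L,r,\kappa,\beta$ below. They never depend on $M$, $n_c$, $K$, $p_c$, $g$, $\eta$ or the fit.

\subsection{Identifiability of the High-level Variable}

\begin{lemma}\label{lem:style}
Assume B1--B3 and $M\ge2d+1$. Almost surely, every fit has the following form, once its coordinates with domain-independent law are counted as content and the others are reordered:
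\[
\hat s_i=h_i(s_i),\qquad \hat t=H(t),\qquad \hat c=\Phi_s(c).
\]
The $h_i$ and $H$ are bijections that do not depend on the domain. For every $s$, the map $\Phi_s$ is a diffeomorphism that carries $p_c$ to $\hat p_c$.
\end{lemma}

The proof is in Appendix~\ref{app:style}. It is essentially Theorem~1 of~\cite{kong}, together with a check that its variability condition holds on a dense set. The lemma leaves a separate measure-preserving map $\Phi_s$ free at every style. Our task is to control this family.

\subsection{Every Fit Adapts}

We measure the complexity of the true label kernel only through its dependence on $t$. Consider the squared distance $\int_I\E_c\|\eta(c,t)-P(c,t)\|^2dt$ to an approximation $P$. We use two kinds of approximation.
\begin{itemize}
\item For dyadic $h\le1$, let $\cA_{r,h}(\eta)$ be its infimum over all $P$ that are polynomials of degree at most $r$ in $t$ on each dyadic cube of side $h$. The coefficients are arbitrary square-integrable functions of $c$.
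\item Let $\tau_k(\eta)$ be its infimum over all sums $P=\sum_{j\le k}v_j(c)\lambda_j(t)$ of square-integrable factors, with $v_j$ vector-valued and $\lambda_j$ scalar.
\end{itemize}
To measure the recovery of the content, we compare the whole response profiles of $c$ and $\hat c$:
\[
\Con(I)=\E_\cT\Big[\one\{t\in I\}\int_I\|\eta(c,t')-\hat\eta(\hat c,H(t'))\|^2dt'\Big].
\]

\begin{theorem}\label{thm:main}
Assume B1--B3, and fix $I$, $L$, $r\ge0$ and $\kappa\ge2$. For $M\ge C$, with probability at least $1-M^{-2}$ over the source mechanisms, the following holds. For every model with these source mechanisms and an $L$-regular target, every fit of it, every dyadic $h\le1$ with $h^d\ge C(\log M)^2/M$, and every $k\ge1$,
\begin{align}
\Err_\cT(I)&\le C\big(\cA_{r,h}(\eta)+\delta h^{-d}+M^{-\kappa}\big),\label{eq:a}\\
\Con(I)&\le C\big(\cA_{r,h}(\eta)+\delta+M^{-\kappa}\big),\label{eq:b}\\
\Err_\cT(I)&\le C\Big(\tau_k(\eta)+\sqrt{k\,(\delta+M^{-1/2}\log M)}\Big).\label{eq:c}
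\end{align}
\end{theorem}

Call $\eta$ \emph{$\beta$-smooth} if, with $r=\lceil\beta\rceil-1$, the $t$-derivatives of order $r$ of $\eta(c,\cdot)$ are $(\beta-r)$-H\"older with constant $1$ for every $c$. No regularity in $c$ is required.

\begin{corollary}\label{cor}
Assume B1--B3.
\begin{enumerate}
\item[(i)] Almost surely, for every choice of $p_c$, $g$, $\eta$ and $f_\cT$, and every sequence $\delta_M\to0$, the supremum of $\Err_\cT$ over fits of the first $M$ sources with $\delta\le\delta_M$ tends to $0$.
\item[(ii)] Fix $\beta>0$, $I$ and $L$. For $M\ge C$, with probability at least $1-M^{-2}$, every fit of every model with a $\beta$-smooth kernel and an $L$-regular target satisfies
\[
\Err_\cT(I)\le C\Big[\Big(\frac{(\log M)^2}{M}\Big)^{2\beta/d}+\delta^{2\beta/(2\beta+d)}\Big].
\]
\end{enumerate}
\end{corollary}

The proofs are in Appendices~\ref{app:exp} and~\ref{app:main}. The right-hand sides involve the fit only through its source error. Its classifier may be discontinuous and its encoder may oscillate arbitrarily fast, yet it attains the rate for every $\beta$ without knowing $\beta$. The event in Theorem~\ref{thm:main} concerns only the source mechanisms, so $g$, $\eta$ and the target may be chosen adversarially afterwards.

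Inequality~\eqref{eq:b} takes the place of block identifiability. Everything that the true content says about the label, at any $t'\in I$, is approximately a function of the estimated content alone. Inequality~\eqref{eq:c} shows that $d$ leaves the exponent when content and style interact through a few factors, even if these factors are irregular.

The idea of the proof is as follows. Join $t$ to $s$ whenever $s=f_u(t)$ for a source $u$. All neighbors of one style $s$ are observed through the same map $\Phi_s$, and composition with $\Phi_s$ is a linear isometry. So if $\eta$ is nearly polynomial in $t$ on a small cube, then $\hat\eta$ is nearly polynomial on the neighbors of each $s$ in that cube. Expansion of the graph forces these polynomials to agree with one another. The fit thereby inherits the smoothness of the truth, and $\Phi_s$ becomes nearly independent of $s$ on the features that matter for the label.

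\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:lower}
Assume B1--B3, and fix $\beta>0$, $I$ and an $L$-regular target. Let $M\ge1$, $\delta_0\in[0,1]$ and $n_c\ge CM$. With probability at least $1/2$, there are two models with the given mechanisms, Gaussian content, binary labels and the same $\beta$-smooth kernel, such that the second is a fit of the first with $\delta\le\delta_0$ and
\[
\Err_\cT(I)\ge C^{-1}\big(M^{-2\beta/d}+\delta_0^{2\beta/(2\beta+d)}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\delta_0=0$ the two models produce identical data. Hence the target is not identifiable, and every procedure incurs at least a quarter of this error in one of the two models, even with infinite samples and known mechanisms. Together, Corollary~\ref{cor} and Theorem~\ref{thm:lower} give the minimal change principle a precise form. However rich the content, about $\zeta^{-d/(2\beta)}$ domains suffice for error $\zeta$, and for rich content that many are necessary.

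\subsection{Failure for Gaussian Domains}

\begin{theorem}\label{thm:gauss}
Let $p_c$ and $\mu$ be standard Gaussian, with $n_c\ge2$. Let $f_1,\dots,f_M,f_\cT$ be increasing component-wise affine maps. Suppose that $f_\cT f_1^{-1}$ is not in the countable group generated by the $f_uf_1^{-1}$, $u\le M$. For every $\zeta>0$ there are two $C^\infty$ models with these mechanisms and binary labels such that:
\begin{itemize}
\item they have the same labeled source distributions and the same target marginal;
\item both have $\tau_2(\eta)=0$ and Bayes error at most $\zeta$, and in the first, $y=\one\{c_1>0\}$ with probability at least $1-\zeta$;
\item the target classification errors of any classifier in the two models sum to at least $1/2-\zeta$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The second model is a perfect fit of the first, and its Bayes classifier has true target error at least $1/2-2\zeta$. This happens for every $M$, with two content dimensions, and with a label that is almost a function of the content alone. For generic means and variances and $M\ge2d+1$, Assumptions A1--A3 of~\cite{kong} all hold.

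Regularization cannot remove this contrast. Over kernels with $\tau_2=0$, no method has a vanishing worst-case error for Gaussian domains. After the perturbation B3, every exact fit has one, by~\eqref{eq:c}. The reason is that affine maps generate an amenable group, so their graph does not expand.

\section{Conclusion}

In the minimal change model, the marginals do not identify the content, and finitely many labeled sources need not identify the target. With randomly drawn nonparametric mechanisms, every fit nevertheless adapts, at an optimal rate governed by the dimension of the change. With Gaussian mechanisms, no number of domains gives such a guarantee.

Like the theory in~\cite{kong}, our results concern distributions, and they assume that the marginals are matched exactly. The constants depend on $d$ and on the size of the perturbation, so the upper bounds say nothing about benchmarks with three sources. Finite-sample guarantees, the optimal rate for fixed $n_c$, and the removal of the logarithm are left open.

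\appendix
\section{Appendix}

By B2 and B3, all source mechanisms satisfy $1/\Lambda\le f_{u,i}'\le\Lambda$ and $|f_{u,i}''|\le\Lambda$. This remains true if some of the coefficients $\xi$ are set to zero.

\subsection{Proof of the high-level variable identifiability}\label{app:style}

\begin{proof}[Proof of Lemma~\ref{lem:style}]
Let $q_{u,i}$ be the log density of $s_i$ in domain $u$, and put $v_u(s)=(q_{u,i}'(s_i),q_{u,i}''(s_i))_{i\le d}\in\R^{2d}$.

\textbf{Step 1: variability.} For almost every $x\in\R$, the set $\{2^jx-k:j\ge j_0,\,k\in\mathbb Z\}$ is dense in $\R$ for every $j_0$. For such $x$, the vectors $(2^j\chi',4^j\chi'',8^j\chi''')(2^jx-k)$ span $\R^3$. Indeed, suppose that a nonzero $\lambda\in\R^3$ annihilates them, and let $\lambda_l$ be its last nonzero entry. Divide by $2^{lj}$, and let $j\to\infty$ with $2^jx-k$ tending to a point where $\chi^{(l)}\ne0$. This gives $\lambda_l=0$, a contradiction. Hence $(w_i',w_i'',w_i''')(x)$ has a density on $\R^3$.

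Dropping indices, at $s=f(t)$ we have $q'=(\log\mu)'/f'-f''/f'^2$, and $q''+f'''/f'^3$ is a function of $(t,f',f'')$. For fixed $t$ and $f'$, the map $(f'',f''')\mapsto(q',q'')$ is therefore a diffeomorphism. So for every $m$ and almost every $t\in\R^d$, the vector $v(f(t))$, which does not involve $b$, has a density on $\R^{2d}$. For fixed $s$, B1 shows that $t=f^{-1}(s)$ has a density given $(m,w)$. By Fubini's theorem, $v(s)$ has a density. Consequently, almost surely, the vectors $v_u(s)-v_1(s)$, $2\le u\le2d+1$, span $\R^{2d}$ at every rational $s$.

\textbf{Step 2: the style.} We follow~\cite{hst,kong}. Let $\hat z=(\hat c,\hat s)$, with log marginal densities $\hat q_{u,k}$. Jacobians cancel in likelihood ratios, so in every domain, including the target,
\begin{equation}\label{eq:lr}
\sum_i(q_{u,i}-q_{1,i})(s_i)=\sum_k(\hat q_{u,k}-\hat q_{1,k})(\hat z_k).
\end{equation}
Differentiate in $\hat z_k$ and $\hat z_l$ with $k\ne l$. The vector $(\partial_k\partial_ls_i,\ \partial_ks_i\,\partial_ls_i)_{i\le d}$ is then orthogonal to all $v_u(s)-v_1(s)$. It vanishes on a dense set, and so everywhere by continuity. The gradient of $s_i$ never vanishes, so it has exactly one nonzero entry at each point. By connectedness the index $k(i)$ of this entry is constant. Thus $s_i$ is a monotone bijection of $\hat z_{k(i)}$, and the $k(i)$ are distinct by invertibility.

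By Step 1, $q_{u,i}-q_{1,i}$ is nonconstant for some $u$. So~\eqref{eq:lr} shows that $\hat z_{k(i)}$ is a changing coordinate of the fit. For every other $k$, it shows that $\hat q_{u,k}-\hat q_{1,k}$ is constant, hence zero. An increasing transport between two positive densities on $\R$ is unique. Any mechanism attached to such a coordinate is therefore the same in all domains, and we may count the coordinate as content.

\textbf{Step 3: the remaining variables.} In each domain, $t_i\mapsto\hat t_i$ is monotone in the same direction as $h_i$ and carries $\mu_i$ to $\hat\mu_i$. By the same uniqueness, it does not depend on the domain. The diffeomorphism $(c,s)\mapsto(\hat c,\hat s)$ maps each fiber $\{s=\text{const}\}$ onto a fiber, which defines $\Phi_s$. Dividing the change-of-variables formula for $(c,s)$ by that for $s$ gives $\hat p_c(\Phi_s(c))\,|\det D\Phi_s(c)|=p_c(c)$.
\end{proof}

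\subsection{Expansion of the source mechanisms}\label{app:exp}

Fix a cube $J$ with integer corners that contains $[-\Lambda-1,\Lambda+1]^d$ and contains $f_\cT(I)$ for all $L$-regular targets. Fix a cube $\Omega$ so large that $f_u(I)\cap J\ne\emptyset$ implies $b_u\in\Omega$. Put $\omega_u=\one\{b_u\in\Omega\}/p_b(b_u)$. Then $\omega_u\le C$, and $\omega_u\ge1/C$ whenever $f_u(I)$ meets $J$. Extending functions on $J$ by zero, define operators $L^2(J)\to L^2(I)$ by
\[
T_u\psi=\omega_u\,\psi\circ f_u,\qquad T=\frac1M\sum_uT_u,\qquad T_\infty\psi=\int_J\psi .
\]
We have $\|T_u\|\le C$, and integrating over $b_u$ gives $\E T_u=T_\infty$. Let $\Pi$ be the measure on $I\times J$ with $\int\varphi(t)\psi(s)\,d\Pi=\langle\varphi,T\psi\rangle$. It disintegrates as $\Pi=dt\,\Pi_t(ds)=ds\,\Pi^s(dt)$. Here $\Pi_t$ has an atom of mass $\omega_u/M$ at each $f_u(t)\in J$, and $\Pi^s$ has an atom of mass $\omega_u\det Df_u^{-1}(s)/M$ at each $f_u^{-1}(s)\in I$.

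\begin{lemma}[Degrees]\label{lem:deg}
For $M\ge C$, with probability at least $1-M^{-3}$, the following hold for all $t\in I$, $s\in J$ and dyadic $h\le1$ with $h^d\ge(\log M)^2/M$.
\begin{enumerate}
\item[(i)] $1/C\le\Pi_t(J)\le C$ and $\Pi^s(I)\le C$.
\item[(ii)] $\Pi_t(B)\le Ch^d$ for every box $B\subset J$ with sides at most $Lh$.
\item[(iii)] $\int_Q\|P\|^2d\Pi^s\ge C^{-1}\int_Q\|P\|^2dt$ for every dyadic cube $Q\subset I$ of side $h$ and every polynomial $P$ of degree at most $r$ with values in a Hilbert space.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bounds in (i) are deterministic. By equivalence of norms on polynomials, there is an integer $N_*=N_*(r,d)$ such that each real $P$ satisfies $|P|\ge\frac12\sup_Q|P|$ on one of the $N_*^d$ subcubes of $Q$ of side $h'=h/N_*$. Let $t_0$ range over the centers of all these subcubes. Let $B_0$ range over the cubes of a grid of side $h'/(4\Lambda)$ at $\ell^\infty$ distance at most $\Lambda$ from $J$.

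By B1, the count $\#\{u:f_u(t_0)\in B_0\}$ is binomial with mean between $Mh^d/C$ and $CMh^d$. There are at most $CM^2$ triples $(h,t_0,B_0)$. By Chernoff's bound, all counts are within a factor $2$ of their means, except with probability $CM^2e^{-(\log M)^2/C}\le M^{-3}$.

If $s$ and $f_u(t_0)$ both lie in $B_0$, then $f_u^{-1}(s)$ lies in the subcube of $t_0$. So each subcube has $\Pi^s$-mass at least $h^d/C$. This gives (iii) for real $P$, and in general by expanding in an orthonormal basis. If $t$ lies in the subcube of $t_0$, then $|f_u(t)-f_u(t_0)|_\infty\le\Lambda h/2$. Hence $f_u(t)\in B$ places $f_u(t_0)$ in one of $C$ cubes $B_0$, which gives (ii). Likewise $f_u(t_0)\in[-1,1]^d$ implies $f_u(t)\in J$, which gives the lower bound in (i).
\end{proof}

\begin{lemma}[Expansion]\label{lem:exp}
For $M\ge C$, with probability at least $1-M^{-3}$, there is a set $G\subset I$ with $|I\setminus G|\le M^{-\kappa}$ such that
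\[
\|\one_G(T-T_\infty)\|\le\rho:=CM^{-1/2}\log M .
\]
\end{lemma}

\begin{proof}
Since a fit may oscillate at any scale, we must control infinitely many scales with $M$ fixed. Step 1 separates the scales. Step 2 shows that the graph is a tree near most points. Steps 3 and 4 use this to bound each fine scale, and Step 5 collects the estimates.

\textbf{Step 1: separating the scales.} Let $E_N$ be averaging over dyadic cubes of side $2^{-N}$. Put $\Delta_0=E_0$ and $\Delta_N=E_N-E_{N-1}$. We claim that
\begin{equation}\label{eq:off}
\|\Delta_{N'}T_u\Delta_N\|\le C2^{-|N-N'|/2}.
\end{equation}
Suppose that $v$ is constant on the boxes of a product partition with sides at least $\lambda$. Then $v-E_{N'}v$ is supported on the dyadic cubes that cross box boundaries, and these fill a fraction at most $2d\,2^{-N'}/\lambda$ of each box. So $\|v-E_{N'}v\|^2\le C2^{-N'}\lambda^{-1}\|v\|^2$. Taking $v=(\Delta_N\psi)\circ f_u$ proves~\eqref{eq:off} for $N'>N$. For $N'<N$ use the adjoint $T_u^*\varphi=\omega_u\,(\det Df_u^{-1})\,\varphi\circ f_u^{-1}$. The determinant is bounded and Lipschitz, so it adds only an error $C2^{-N}$. The case $N=N'$ is trivial. By averaging, \eqref{eq:off} also holds for $T$ and $T_\infty$.

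For $N\ge1$ we have $\Delta_N=\sum_{i\le d}\Delta_{N,i}$, where, in terms of one-dimensional averages,
\[
\Delta_{N,i}=E_N^{\otimes(i-1)}\otimes(E_N-E_{N-1})\otimes E_{N-1}^{\otimes(d-i)}.
\]
Let $N_0=\lceil(\log M)^2\rceil$. In Steps 2--4 we fix $N>N_0$ and a coordinate $i$, and set
\[
j=\Big\lfloor\frac N{2\alpha}\Big\rfloor,\qquad R=2\Big\lfloor\frac{\log N}{8\log(\alpha+1)}\Big\rfloor,\qquad 2p=NR,\qquad \ell_q=2^{-N^{2/3}(\alpha+1)^q}.
\]
Since $M\ge C$, we may assume that $N$ is large. In particular $\ell_R\ge2^{-N^{11/12}}\ge4\cdot2^{-j}$.

\textbf{Step 2: most points are free.} Let $\bar f_u:\R\to\R$ be $f_{u,i}$ with all coefficients of level at least $j$ set to zero. A word $W=(u_1,\dots,u_{2q})$ acts as $\bar f_{u_{2q}}^{-1}\bar f_{u_{2q-1}}\cdots\bar f_{u_2}^{-1}\bar f_{u_1}$. Deleting two equal adjacent letters does not change this map. The word is \emph{reduced} if it has no such pair. Call $x\in\R$ \emph{free} if $|W(x)-x|>\ell_R$ for all nonempty reduced words of even length at most $2R$. If $x$ is free and $W\ne W'$ are reduced words of even length at most $R$, then reducing $W'^{-1}W$ gives
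\begin{equation}\label{eq:sep}
|W(x)-W'(x)|\ge\Lambda^{-R}\ell_R .
\end{equation}

Fix $x$ and a reduced word of even length at most $2R$. Define $y_0=x$ and $\bar f_{u_{2q}}(y_q)=\bar f_{u_{2q-1}}(y_{q-1})$. Let $S_q$ be the event that $y_0,\dots,y_q$ are pairwise more than $\ell_q$ apart. Choose a level $j'$ with $\ell_{q-1}/4<2^{-j'}\le\ell_{q-1}/2$. Then $j'<j$. For $k\in\mathbb Z$, let $S_{q-1,k}$ be the event that $S_{q-1}$ holds and $2^{j'}y_{q-1}\in[k-\frac12,k+\frac12)$. Let $\xi$ be the coefficient of index $(j',k)$ in $\bar f_{u_{2q-1}}$.

On $S_{q-1,k}$, the bump of $\xi$ equals $1$ at $y_{q-1}$ and vanishes at $y_0,\dots,y_{q-2}$. The equations that define $y_1,\dots,y_{q-1}$ evaluate only $\bar f_{u_{2q-2}}$ at $y_{q-1}$, and $u_{2q-2}\ne u_{2q-1}$. So changing $\xi$ alters neither these points nor the occurrence of $S_{q-1,k}$. Since $u_{2q}\ne u_{2q-1}$, the point $y_q$ increases with $\xi$ at speed at least $\varepsilon2^{-\alpha j'}/\Lambda$. Conditioning on everything except $\xi$, and summing over $k$, gives
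\[
\Pb(S_{q-1}\setminus S_q)\le Cq\,\ell_q/\ell_{q-1}^\alpha=Cq\,\ell_{q-1}\le Cq\,\ell_0 .
\]
Now sum over $q$ and over words, and use $\log M\le\sqrt N$. For every $x$,
\begin{equation}\label{eq:free}
\Pb(x\text{ is not free})\le CR^3M^{2R}\ell_0\le2^{-N^{2/3}/2}.
\end{equation}
Let $I_k=2^{-j}[k-\frac12,k+\frac12)$. Call $k$ \emph{good} if $k2^{-j}$ is free and $I_k$ meets the $i$th side of $I$. Let $G_{N,i}$ be the set of $t\in I$ with $t_i\in I_k$ for a good $k$.

\textbf{Step 3: reduction to random signs.} For a \emph{label} $e=(u,k)$ with $k$ good, put $X_e=\one\{t_i\in I_k\}\,T_u\Delta_{N,i}$. Then $\sum_eX_e=M\one_{G_{N,i}}T\Delta_{N,i}$. We treat the labels with $k$ even; those with $k$ odd are treated in the same way. Let $\E'$ be expectation over the level-$j$ coefficients with even index in coordinate $i$, with everything else fixed. Goodness does not depend on these coefficients. Let $f_u^0$ be $f_u$ with them set to zero. On $I_k$ we have $f_{u,i}=f_{u,i}^0+\lambda\xi_e$, where $\lambda=\varepsilon2^{-\alpha j}$ and $\xi_e$ is the coefficient of index $(j,k)$ in $f_{u,i}$. So the $X_e$ are conditionally independent.

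Taking $\E'$ averages $v=\Delta_{N,i}\psi$ over a window of half-width $\lambda$ in coordinate $i$, before composing with $f_u^0$. In that coordinate $v$ has integral zero on each dyadic interval of length $2^{1-N}$, so it has a primitive of $L^2$ norm at most $2^{1-N}\|v\|$. The window average is a difference quotient of this primitive, and has norm at most $2^{1-N}\|v\|/\lambda$. Therefore
\begin{equation}\label{eq:mean}
\Big\|\sum_e\E'X_e\Big\|\le CM2^{-N/2}\le C.
\end{equation}
Let $Y=\sum_e\epsilon_eX_e$ with independent uniform signs $\epsilon_e$. By symmetrization,
\[
\E\Big\|\sum_e(X_e-\E'X_e)\Big\|^{2p}\le2^{2p}\,\E\operatorname{tr}(YY^*)^p .
\]
Expand the trace into products $X_{e_1}X_{e_2}^*X_{e_3}\cdots X_{e_{2p}}^*$. Each has rank at most $C2^{dN}$ and norm at most $C^{2p}$, so its trace is at most $C^{2p}$ in absolute value. Write $e_l=(u_l,k_l)$ and $x_l=k_l2^{-j}$. A product contributes only if every label occurs an even number of times and, by the supports of the factors,
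\begin{equation}\label{eq:walk}
x_{2l+1}=x_{2l},\qquad |x_{2l}-\bar f_{u_{2l}}^{-1}\bar f_{u_{2l-1}}(x_{2l-1})|\le C2^{-j}.
\end{equation}
Here we used that $\Delta_{N,i}$ acts within dyadic cubes of side $2^{1-N}$, and that $|f_{u,i}-\bar f_u|\le C2^{-j}$. Call such a sequence of labels \emph{admissible}.

\textbf{Step 4: there are at most $C^{2p}M^p$ admissible sequences.} Cut the sequence into $N$ segments of $R$ steps. Consider one segment, and number its steps from $1$. Its starting point $x=x_1$ is free. Let $W_l$ be the word formed by its first $2\lfloor l/2\rfloor$ letters. By~\eqref{eq:walk},
\[
|x_l-W_l(x)|\le\sigma:=CR\Lambda^R2^{-j},
\]
and for large $N$ we have $10p\sigma<\Lambda^{-R}\ell_R$.

Read the letters of the segment using a stack. If a letter equals the top of the stack, pop it and \emph{pair} the two steps. Otherwise push it. The steps left on the stack at the end are the \emph{core} steps, and their letters form a reduced word. Paired steps $l,l'$ have the same letter and satisfy $W_l=W_{l'}$ as maps, so $|x_l-x_{l'}|\le2\sigma$. If $l$ is the $q$th core step, then $W_l$ reduces to the first $2\lfloor q/2\rfloor$ core letters.

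On all $2p$ steps, take the equivalence relation generated by being paired and by having the same label. Equivalent steps have the same letter, and their points are within $4p\sigma$ of each other. Each class has even size, because it is a union of label classes. It is also closed under pairing, so it contains an even number of core steps. Call a core step \emph{new} if it is the first core step of its class, and \emph{old} otherwise. At most half of the core steps are new. Hence
\begin{equation}\label{eq:half}
\#\{\text{pairs}\}+\#\{\text{new core steps}\}\le p .
\end{equation}
Two core steps of one segment, with ranks $q\ne q'$, are never equivalent. If $\lfloor q/2\rfloor=\lfloor q'/2\rfloor$, their letters are adjacent in a reduced word and so differ. Otherwise their points are more than $4p\sigma$ apart by~\eqref{eq:sep}. So each old step is equivalent to a step in an earlier segment.

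We now encode the sequence. Record $k_1$, which takes at most $C2^j$ values. Then, for each segment in order, record the following.
\begin{enumerate}
\item The pattern of pushes and pops, in at most $2^R$ ways. It determines the pairs and the core steps.
\item The position of the last old core step, if there is one, and the index of an equivalent step in an earlier segment. There are at most $1+2pR$ choices. If this is the $q$th core step, we learn its letter, and we learn $W_l(x)$ to within $(4p+1)\sigma$. By~\eqref{eq:sep}, this determines the first $2\lfloor q/2\rfloor$ core letters. So the first $q$ core letters are known.
\item The letter of each pair and of each remaining core step. These core steps are all new.
\item The indices $k_l$. Given the letters, \eqref{eq:walk} leaves at most $C^R$ choices.
\end{enumerate}
By~\eqref{eq:half}, item 3 records at most $p$ letters over the whole sequence. Also $1+2pR\le C^R$, since $R\ge(\log N)/C$. This proves the count.

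By~\eqref{eq:mean} and Markov's inequality, applied to both parities of $k$,
\begin{equation}\label{eq:band}
\Pb\big(\|\one_{G_{N,i}}T\Delta_{N,i}\|>CM^{-1/2}\big)\le2\cdot2^{-2p}\le2^{-N}.
\end{equation}

\textbf{Step 5: collecting the scales.} Let $G_N=\bigcap_iG_{N,i}$ and $G=\bigcap_{N>N_0}G_N$. By~\eqref{eq:free}, $\E|I\setminus G|\le M^{-\kappa-4}$, so $|I\setminus G|\le M^{-\kappa}$ except with probability $M^{-4}$. By~\eqref{eq:band}, $\|\one_{G_N}T\Delta_N\|\le CM^{-1/2}$ for all $N>N_0$, except with probability $M^{-4}$.

For the coarse scales we use the matrix Bernstein inequality~\cite[Theorem 1.6]{tropp}. If $Z_1,\dots,Z_M$ are independent centered $d_1\times d_2$ matrices of norm at most $B$, then
\[
\Pb\Big(\Big\|\sum_uZ_u\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2MB^2+2Bx/3}\Big).
\]
Let $N_1=\lceil\log_2M\rceil$ and take $Z_u=E_{N_0+N_1}(T_u-T_\infty)E_{N_0}$. The dimensions are at most $e^{C(\log M)^2}$. So $\|E_{N_0+N_1}(T-T_\infty)E_{N_0}\|\le CM^{-1/2}\log M$, except with probability $M^{-4}$.

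Suppose that none of these exceptions occurs. Let $\varphi,\psi$ be unit vectors, with $\varphi$ supported in $G$. By~\eqref{eq:off}, the terms $\langle\Delta_{N'}\varphi,(T-T_\infty)\Delta_N\psi\rangle$ with $|N-N'|>N_1$ have absolute sum at most $CM^{-1/2}$. Put $\varphi_N=(E_{N+N_1}-E_{N-N_1-1})\varphi$. Since $T_\infty\Delta_N=0$ for $N\ge1$,
\[
|\langle\varphi,(T-T_\infty)\psi\rangle|\le CM^{-1/2}\log M+\sum_{N>N_0}|\langle\varphi_N,T\Delta_N\psi\rangle| .
\]
The set $G_N$ is a union of dyadic cubes of level $j+1\le N-N_1-1$, so $\varphi_N$ is supported in $G_N$. Moreover $\sum_N\|\varphi_N\|^2\le2N_1+1$. By the Cauchy--Schwarz inequality, the last sum is at most $C(N_1/M)^{1/2}$.
\end{proof}

\subsection{Proof of the target error bounds}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event where Lemmas~\ref{lem:style}--\ref{lem:exp} hold. Step 1 restates the problem in a Hilbert space. Step 2 shows that the fit is locally close to a polynomial. Step 3 deduces~\eqref{eq:a} and~\eqref{eq:b}, and Step 4 proves~\eqref{eq:c}.

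\textbf{Step 1: Hilbert space form.} Define
\[
a(t)=\eta(\cdot,t)\in L^2(p_c;\R^K),\qquad \hat a(t)=\hat\eta(\cdot,H(t))\in L^2(\hat p_c;\R^K).
\]
Both have norm at most $1$. By Lemma~\ref{lem:style}, $U_sv=v\circ\Phi_s$ is unitary. Put $e(t,s)=a(t)-U_s\hat a(t)$ and $f=f_\cT$. Then $\Err_u=\int\|e(t,f_u(t))\|^2\mu(t)\,dt$, and so
\begin{equation}\label{eq:dict}
\int\|e\|^2d\Pi\le C\delta,\qquad \Err_\cT(I)\le C\int_I\|e(t,f(t))\|^2dt,\qquad \Con(I)\le C\int_J\int_I\|e\|^2dt\,ds .
\end{equation}
By expanding in an orthonormal basis, Lemma~\ref{lem:exp} extends to functions with values in any separable Hilbert space. If $\varphi$ is supported in $G$, then
\begin{equation}\label{eq:mix}
\Big|\int\langle\varphi(t),\psi(s)\rangle\,d\Pi-\Big\langle\int_I\varphi,\int_J\psi\Big\rangle\Big|\le\rho\,\|\varphi\|_2\|\psi\|_2 .
\end{equation}
This is why $n_c$ and $K$ do not enter the constants.

\textbf{Step 2: the fit is locally polynomial.} Fix a dyadic cube $Q\subset I$ of side $h$. Let $(\pi_j)$ be a basis of the real polynomials of degree at most $r$, orthonormal for $dt/|Q|$ on $Q$. Then $|\pi_j|\le C$ on $Q$. Let $P$ be the $L^2(Q)$ projection of $a$ onto Hilbert-valued polynomials of degree at most $r$. Let $\hat P$ be the corresponding $L^2(Q\cap G)$ projection of $\hat a$. Since $|Q\setminus G|/|Q|\le1/M$, the Gram matrix of the $\pi_j$ on $Q\cap G$ is within $1/2$ of the identity. So $P$ and $\hat P$ are both bounded by $C$ on $Q$. Write
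\[
\Psi_s(t)=U_s^{-1}P(t)-\hat P(t)=\sum_j\pi_j(t)\psi_j(s),\qquad \|\psi\|_2^2=\sum_j\int_J\|\psi_j\|^2ds,\qquad \varphi=(\hat a-\hat P)\one_{Q\cap G}.
\]
For $t\in Q$ we have the identity
\begin{equation}\label{eq:id}
U_s^{-1}e(t,s)=U_s^{-1}(a-P)(t)+\Psi_s(t)-(\hat a-\hat P)(t).
\end{equation}
Let $A_Q=\int_Q\|a-P\|^2dt+|Q\setminus G|$ and $\delta_Q=\int_{Q\times J}\|e\|^2d\Pi$. Then $\sum_QA_Q\le\cA_{r,h}(\eta)+M^{-\kappa}$ and $\sum_Q\delta_Q\le C\delta$. By~\eqref{eq:id} and Lemma~\ref{lem:deg}(i),
\[
\int_{(Q\cap G)\times J}\|\varphi(t)-\Psi_s(t)\|^2d\Pi\le C(A_Q+\delta_Q).
\]
Expand the square on the left.
\begin{itemize}
\item The term in $\|\varphi\|^2$ is at least $\|\varphi\|_2^2/C$, by Lemma~\ref{lem:deg}(i).
\item The term in $\|\Psi_s\|^2$ is at least $h^d\|\psi\|_2^2/C-C|Q\setminus G|$, by Lemma~\ref{lem:deg}(i), (iii) and the boundedness of $\Psi_s$.
\item The cross term is $-2\sum_j\int\langle\pi_j\varphi,\psi_j\rangle\,d\Pi$. We have $\int\pi_j\varphi\,dt=0$ by the choice of $\hat P$, so~\eqref{eq:mix} bounds its absolute value by $C\rho\|\varphi\|_2\|\psi\|_2$.
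\end{itemize}
If the constant in the condition $h^d\ge C(\log M)^2/M$ is large enough, then $\rho/h^{d/2}$ is small and the cross term is absorbed by the other two. Since $\hat a-\hat P$ is bounded on $Q\setminus G$, we obtain
\begin{equation}\label{eq:poinc}
\int_Q\|\hat a-\hat P\|^2dt+h^d\|\psi\|_2^2\le C(A_Q+\delta_Q).
\end{equation}

\textbf{Step 3: content and target.} We have $\int_J\int_Q\|\Psi_s\|^2dt\,ds=h^d\|\psi\|_2^2$. So~\eqref{eq:id} and~\eqref{eq:poinc} give $\int_J\int_Q\|e\|^2dt\,ds\le C(A_Q+\delta_Q)$. Summing over $Q$ proves~\eqref{eq:b}.

For the target, let $B=f(Q)$, a box in $J$ with sides at most $Lh$. We apply in turn a change of variables, Lemma~\ref{lem:deg}(iii), identity~\eqref{eq:id} and Lemma~\ref{lem:deg}(ii):
\begin{align*}
\int_Q\|\Psi_{f(t)}(t)\|^2dt&\le C\int_B\sup_Q\|\Psi_s\|^2ds\le Ch^{-d}\int_{Q\times B}\|\Psi_s(t)\|^2d\Pi\\
&\le Ch^{-d}\int_{Q\times B}\big(\|a-P\|^2+\|\hat a-\hat P\|^2+\|e\|^2\big)d\Pi\\
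&\le C\int_Q\big(\|a-P\|^2+\|\hat a-\hat P\|^2\big)dt+Ch^{-d}\delta_Q .
\end{align*}
With~\eqref{eq:id} and~\eqref{eq:poinc}, this gives $\int_Q\|e(t,f(t))\|^2dt\le C(A_Q+h^{-d}\delta_Q)$. Summing over $Q$ proves~\eqref{eq:a}.

\textbf{Step 4: kernels of low rank.} If $\varphi$ and $\psi$ are bounded by $C$, the left side of~\eqref{eq:mix} is at most $C\rho$ without any support condition, because $|I\setminus G|\le\rho$. So for kernels $\langle\varphi(t),\psi(s)\rangle$ with bounded factors, we may \emph{exchange} $\Pi$ and Lebesgue measure at cost $C\rho$. Squares of such kernels have the same form, by taking tensor squares.

Let $D(t,t')=\langle a(t),a(t')\rangle-\langle\hat a(t),\hat a(t')\rangle$. It is an inner product of bounded vectors in a direct sum. For every $s$ we have $|D(t,t')|\le\|e(t,s)\|+\|e(t',s)\|$. Hence $\int_J\iint D^2\,d\Pi^sd\Pi^s\,ds\le C\delta$. Exchanging once in $t$ and once in $t'$ gives
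\[
\iint_{I\times I}D^2\,dt\,dt'\le C(\delta+\rho).
\]
Put $e_*(t')=e(t',f(t'))$. For $s=f(t')$ we have $\langle a(t),e_*(t')\rangle=D(t,t')-\langle e(t,s),U_s\hat a(t')\rangle$. Therefore
\[
\langle a(t),e_*(t')\rangle^2\le2D(t,t')^2+2\|e(t,s)\|^2 .
\]
Integrate this against $\Pi$ over $I\times f(I)$, with $t'=f^{-1}(s)$. Exchange in the first two terms and change variables. The result is
\[
\Theta:=\iint_{I\times I}\langle a(t),e_*(t')\rangle^2dt\,dt'\le C(\delta+\rho).
\]
Let $v_j$ be orthonormal eigenvectors of $\int_Ia\otimes a\,dt$, with positive eigenvalues $\nu_1\ge\nu_2\ge\cdots$. Then $\int_I\langle a,v_j\rangle^2=\nu_j$ and $\Theta=\sum_j\nu_j\int_I\langle v_j,e_*\rangle^2$. By Schmidt's approximation theorem, $\tau_k(\eta)=\sum_{j>k}\nu_j$. Let $\mathcal E=\int_I\|e_*\|^2$. Splitting $a$ into its first $k$ components and the rest, the Cauchy--Schwarz inequality gives
\[
\int_I\langle a,e_*\rangle\le\sqrt{k\Theta}+\sqrt{\tau_k\mathcal E}.
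\]
Finally, $\|e_*\|^2=2\langle a,e_*\rangle+\|\hat a\|^2-\|a\|^2$, and $\|\hat a(t)\|^2-\|a(t)\|^2\le2\|e(t,f_u(t))\|$ for each source $u$. So $\mathcal E\le2\sqrt{k\Theta}+2\sqrt{\tau_k\mathcal E}+C\sqrt\delta$. This implies $\mathcal E\le4\tau_k+4\sqrt{k\Theta}+C\sqrt\delta$, which proves~\eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), take $r=0$ and $\kappa=2$. By the Borel--Cantelli lemma, almost surely, for each $I$ and each integer $L$, Theorem~\ref{thm:main} applies for all large $M$. For fixed $h$, the limit superior of the worst target error is then at most $C\cA_{0,h}(\eta)+2\mu(I^c)$. Dyadic step functions are dense in the Hilbert-valued space $L^2(I)$, so $\cA_{0,h}(\eta)\to0$ as $h\to0$. Now let $I$ grow.

For (ii), take $r=\lceil\beta\rceil-1$ and $\kappa=\max(2,2\beta/d)$. Taylor's theorem gives $\cA_{r,h}(\eta)\le Ch^{2\beta}$. In~\eqref{eq:a}, choose an allowed $h$ of the order of the larger of $((\log M)^2/M)^{1/d}$ and $\delta^{1/(2\beta+d)}$.
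\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: the two models.} Divide $I$ into dyadic cubes $Q$ of side $h$, with centers $t_Q$. In both cases below $h^{-d}\le CM$, so we can give each $Q$ its own pair $c_Q=(c_{Q,1},c_{Q,2})$ of content coordinates. Let $\lambda$ be a nonzero smooth function supported in $(-\frac12,\frac12)^d$, and put $\lambda_Q(t)=h^\beta\lambda((t-t_Q)/h)$. The first model has $g=\mathrm{id}$, standard Gaussian content, and
\[
\Pb(y=1\mid c,t)=\tfrac12+\sum_Q\lambda_Q(t)\sin c_{Q,1}.
\]
The supports are disjoint. After scaling $\lambda$ by a constant independent of $h$, this is a $\beta$-smooth label kernel.

The second model has the same densities, mechanisms and kernel. Its encoder keeps $s$ and rotates each $c_Q$ by a smooth angle $\theta_Q(s)$. Rotations preserve $p_c$, so this is a fit. At $t\in Q$ and style $s$, the squared error averaged over $c$ is at most $C\lambda_Q(t)^2$. It is zero if $\theta_Q(s)=0$, and at least $\lambda_Q(t)^2/C$ if $\theta_Q(s)=\pi$. Note that $\sum_Q\int\lambda_Q^2$ is a constant multiple of $h^{2\beta}$.

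\textbf{Step 2: the case $\delta_0\le M^{-(2\beta+d)/d}$.} Here it suffices to obtain an error of order $M^{-2\beta/d}$. Let $O_Q$ be the open set $\R^d\setminus\bigcup_{u\le M}f_u(\bar Q)$. For $t\in Q$, B1 gives $\Pb(f_\cT(t)\notin O_Q)\le CMh^d$. Take the largest dyadic $h\le1$ for which this bound is at most $1/4$. By Markov's inequality, with probability at least $1/2$,
\[
\sum_Q\int\lambda_Q(t)^2\,\one\{f_\cT(t)\in O_Q\}\,dt\ge\frac12\sum_Q\int\lambda_Q^2 .
\]
Choose $\theta_Q$ supported in $O_Q$, and equal to $\pi$ on a compact subset that retains half of the corresponding integral on the left. Then $\delta=0$ and $\Err_\cT(I)\ge h^{2\beta}/C\ge M^{-2\beta/d}/C$.

\textbf{Step 3: the remaining case.} Choose $\theta_Q$ supported in $f_\cT(Q)$ and equal to $\pi$ on $f_\cT(\operatorname{supp}\lambda_Q)$. Then $\Err_\cT(I)\ge h^{2\beta}/C$. For $t\in Q$, B1 gives $\Pb(f_u(t)\in f_\cT(Q))\le Ch^d$, so $\E\delta\le Ch^{2\beta+d}$. Take the largest dyadic $h\le1$ for which this bound is at most $\delta_0/2$. Then $\delta\le\delta_0$ with probability at least $1/2$, and $h^{2\beta}\ge\delta_0^{2\beta/(2\beta+d)}/C$. This is the larger of the two terms in the present case.
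\end{proof}

\subsection{Proof of the failure for Gaussian domains}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We prove the claims with $4\zeta$ in place of $\zeta$, for small $\zeta$. Put $\gamma_u=f_uf_1^{-1}$, and let $\Gamma$ be the group generated by $\gamma_1,\dots,\gamma_M$.

\textbf{Step 1: a sign on which the sources agree.} The group $\Gamma$ is solvable, hence amenable. By F{\o}lner's criterion, it has finite subsets $F$ with $|F\cap F\gamma_u|/|F|$ arbitrarily close to $1$ for all sources $u$. On the other hand, $F\cap F\gamma_\cT=\emptyset$, because $\gamma_\cT\notin\Gamma$.

Let $Z$ be a random function on $\R^d$ that takes independent standard Gaussian values on the cubes of a grid of side $h$. Put $X(s)=\sum_{\gamma\in F}Z(\gamma s)$. Distinct affine maps agree only on a null set. So for almost every $s$, the points $\gamma s$, with $\gamma$ in the union of $F\gamma_\cT$ and the $F\gamma_u$, lie in distinct cubes once $h$ is small. The correlation of $X(s)$ and $X(\gamma_us)$ is then $|F\cap F\gamma_u|/|F|$, while $X(s)$ and $X(\gamma_\cT s)$ are independent.

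Let $S_1$ be the set of $t$ for which $X(f_1(t)),\dots,X(f_M(t))$ have the same sign. Let $S_2$ be the set of $t$ for which $X(f_\cT(t))$ and $X(f_1(t))$ have opposite signs. Choose $F$ and then $h$. By dominated convergence, we can arrange that
\[
\E\big[\mu(S_2)-\mu(S_1^c)/\zeta\big]\ge\tfrac12-\zeta .
\]
Fix a realization that attains this value. Then $\mu(S_2)\ge\frac12-\zeta$ and $\mu(S_1)\ge1-\zeta$.

\textbf{Step 2: smoothing.} The function $X$ is locally constant outside a closed null set. So there are an open set $O$ disjoint from this null set, with probability at least $1-\zeta/(M+1)$ in every domain, and a smooth angle $\theta$ that equals $\pi\one\{X>0\}$ on $O$. The set of $t\in S_1$ whose $M+1$ images all lie in $O$ is open and has $\mu$-measure at least $1-2\zeta$. Let $\lambda:\R^d\to[0,1]$ be smooth, supported in this set, and equal to $1$ on a set of $\mu$-measure at least $1-3\zeta$.

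\textbf{Step 3: the two models.} The first model has $g=\mathrm{id}$. The encoder of the second keeps $s$ and rotates $(c_1,c_2)$ by $\theta(s)$. For a large constant $A$, their probabilities of $y=1$ are
\[
\tfrac12\big(1+\lambda(t)\tanh(Ac_1)\big)\qquad\text{and}\qquad\tfrac12\big(1+\lambda(t)\cos\theta(f_1(t))\tanh(A\hat c_1)\big).
\]
All marginals agree. In a source domain, if $\lambda(t)\ne0$, then $\theta(s)=\theta(f_1(t))\in\{0,\pi\}$. So $\hat c_1=c_1\cos\theta(f_1(t))$, and the two probabilities coincide.

Both kernels are sums of two products. For large $A$, both have Bayes error at most $4\zeta$, and in the first model $y=\one\{c_1>0\}$ with probability at least $1-4\zeta$. In the target, the event $\{t\in S_2,\ \lambda(t)=1\}$ has probability at least $\frac12-4\zeta$. On this event the two probabilities of $y=1$ sum to $1$, so the conditional errors of any classifier in the two models also sum to $1$.
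\end{proof}

\end{document}
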